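\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsfonts,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\V}{\mathcal V}
\newcommand{\Z}{\mathcal Z}
\newcommand{\I}{\mathcal I}
\newcommand{\HH}{\mathbb H^2}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[An area law for distributed controls]{An area law for approximately optimal distributed controls under hard convex network constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $N$ agents with independent Brownian noises who control their drifts to minimize a convex cost, and whose controls must satisfy convex network constraints almost surely. The agents are split into zones, each of which observes only its own states. We assume that the control cost is strongly convex, that the terminal cost has a bounded Hessian, and that the initial states are independent and satisfy a Poincar\'e inequality. If the zones interact only through $m$ scalar variables, we prove that the loss per agent relative to full information is at most $Km/N$. The explicit constant $K$ depends neither on the constraints nor on the size of the zones. It is optimal, and for i.i.d.\ initial states the validity of the bound for all models and horizons is equivalent to the Poincar\'e inequality. We also determine, on every graph and up to a constant factor, the worst-case loss over polyhedral local constraints when each state may be communicated to at most $k$ agents. It is given by a partition number of the graph, and zones attain it.
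\end{abstract}
\maketitle

\section{Introduction}
The appliances connected to a power grid cannot all be run from a single control room, and they cannot act independently either: their injections must balance and must not overload any line. In practice the grid is divided into zones, the exchanges between zones are scheduled in advance, and each zone reacts to its own disturbances. This paper quantifies the cost of such an organization in a convex model.

We consider $N$ agents whose states $X^i_t\in\R^d$ evolve on $[0,T]$ according to
\begin{equation}\label{eq:sde}
dX^i_t=\alpha^i(t,X_t)\,dt+dW^i_t,\qquad X^i_0=\xi^i,
\end{equation}
where $X=(X^1,\dots,X^N)$ and the Brownian motions $W^i$ and initial states $\xi^i$ are all independent. Writing $\alpha_t=\alpha(t,X_t)$, the common cost is
\begin{equation}\label{eq:cost}
J(\alpha)=\frac1N\,\E\Big[\int_0^T\Big(\frac12|\alpha_t|^2+\Phi_t(\alpha_t)+f(\alpha_t)\Big)dt+g(X_T)\Big].
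\end{equation}
The functions $f$ and $g$ are smooth and convex. The convex function $\Phi_t$ describes the network and may take the value $+\infty$. We denote by $\V^N$ the minimal cost under full information.

\medskip
\textbf{Distributed controls and the mean field regime}

Mean field theory \cite{HMC06,LL07,CD18} suggests that weakly interacting agents lose little by using distributed controls $\alpha^i(t,X^i_t)$. Jackson and Lacker \cite{JL25} proved a non-asymptotic form of this principle for convex interactions through the states, with no symmetry assumption. For a convex cost of the average control, Seguret et al.\ \cite{SAB23} obtained a loss $O(N^{-1/2})$ when this cost is Lipschitz and $O(N^{-1})$ when its gradient is Lipschitz. Our starting point is the work of Devey \cite{Dev25}, who treats heterogeneous pairwise interactions through the controls. In our notation, her model has $\Phi=0$ and
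\begin{equation}\label{eq:devey}
f(a)=Nf_0\Big(\frac1N\sum_ia^i\Big)+\frac1N\sum_{i,j}h_{ij}(a^i-a^j).
\end{equation}
She bounds the loss by $O(N^{-1/2})$, through a comparison of Hamiltonians and under a Poincar\'e inequality for the initial law.

\medskip
\textbf{The problem of network constraints}

The motivation given in \cite{Dev25} is to account for the constraints of the electricity network. However, all the bounds above involve derivatives of the coupling, and they diverge when a penalty is turned into a constraint. This cannot be avoided. Under the single constraint $\sum_i\alpha^i_t=0$, distributed controls are deterministic, since they are independent and have a constant sum. Some information must therefore be shared, and the question is how much.

Deterministic schedules for the exchanges are known in stochastic programming as resource decomposition. Carpentier, Chancelier, De Lara and Pacaud \cite{CCDP20} show in discrete time that they give a decomposed upper bound on the value, and assess this bound numerically. For linear-quadratic networks, under stabilizability, detectability and graph growth conditions, the loss decays exponentially in the radius of observation \cite{SLQ23}; see \cite{CR26} for locality in network games, and \cite{KS26} for the trade-off between communication and flexibility in distribution grids. We know of no earlier a priori estimate of the loss that is uniform over convex constraints.

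\medskip
\textbf{Our work and contribution}

Fix a partition $\Z$ of the agents into zones, and let $\V^N_\Z$ be the minimal cost when each agent observes only its own zone. Suppose that $\Phi$ couples the zones through $m$ scalar interface variables, such as flows on tie-lines, and that $f$ and $g$ do not couple them. Theorem \ref{thm:area} states that
\begin{equation}\label{eq:intro}
0\le \V^N_\Z-\V^N\le C_G^2\Big(\frac{c_pT}{2}+\frac{T^2}{4}\Big)\frac mN ,
\end{equation}
where $C_G$ bounds $D^2g$ and $c_p$ is the Poincar\'e constant of the initial laws. We call this an area law, since the total loss is bounded by the size of the interfaces, whatever the size of the zones. No smoothness of $\Phi$, Slater condition or nondegeneracy of the active constraints is required. Note that a single interface variable may constrain all $N$ agents, so that its marginal value can fluctuate at the scale $\sqrt N$.

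Smooth couplings through $f$ and $g$ add an explicit term to \eqref{eq:intro}. For the model \eqref{eq:devey}, this gives one estimate covering all convex $h_{ij}$, from the mean field regime to hard constraints (Corollary \ref{cor:pair}). In the former regime it improves the rate of \cite{Dev25} to $N^{-1}$.

The estimate is optimal in three respects. Its constant cannot be lowered, and the Poincar\'e inequality is necessary for it when the initial states are i.i.d.\ (Theorem \ref{thm:sharp}). Moreover, in the worst case over polyhedral local constraints on any given graph, zones of size at most $k$ are as good, up to a constant factor, as any information structure that sends each state to at most $k$ agents (Theorem \ref{thm:minimax}). For $k\le N/4$, this worst-case loss is of order $1/k$ on trees of bounded degree, $1/\sqrt k$ on square grids, and $1$ on expanders.

As in \cite{JL25,Dev25}, we compare two Hamiltonians. The new observation concerns the difference $R$ between the Hamiltonian with one scalar variable optimized and the Hamiltonian with that variable frozen. With a suitable sign, $\sqrt{2R}$ is a $1$-Lipschitz function of the adjoint variable. We choose the frozen value so that this function has mean zero, and the loss becomes a variance. The device is modeled on the signed root of the likelihood ratio in statistics \cite{BN86}, and the resulting factor $m/2$ is the one in Wilks' theorem \cite{Wil38}.

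\medskip
\textbf{Outline of the paper.} Section 2 contains the assumptions and the statements. Section 3 proves variance bounds along optimal trajectories. The area law is proved in Section 4, and its optimality in Section 5.

\section{Hypothesis and Main Theorems}
We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_\infty$ for their suprema, and $\|\cdot\|_2$ for the norm of $L^2(\Omega)$. For a zone $z\in\Z$ we put $a^z=(a^i)_{i\in z}$, and $z(i)$ is the zone of agent $i$. The indicator function of a set equals $0$ on the set and $+\infty$ outside.

Let $\A$ be the set of Borel feedbacks $\alpha$ such that $|\alpha(t,x)|\le c(t)+C|x|$ for some $c\in L^2(0,T)$ and $C\geq0$, and such that \eqref{eq:sde} has a unique strong solution. Let $\A_\Z\subset\A$ consist of the \emph{zonal controls}, for which $\alpha^i$ depends only on $(t,x^{z(i)})$. We set
\[
\V^N=\inf_{\A}J,\qquad \V^N_\Z=\inf_{\A_\Z}J .
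\]
When all zones are singletons, $\A_\Z$ is the set of distributed controls. By Girsanov's theorem, for $\alpha\in\A$ the law of $X$ is equivalent to that of $\xi+W$. For $\alpha\in\A_\Z$ the density factorizes, so the pairs $(X^z,W^z)$, $z\in\Z$, are independent.

\begin{defn}[Poincar\'e inequality]
A probability measure $\nu$ with finite second moment satisfies the Poincar\'e inequality with constant $c$ if $\Var_\nu(\psi)\le c\int|D\psi|^2d\nu$ for every bounded Lipschitz $\psi$ of class $C^1$.
\end{defn}

\begin{assumption}\label{hyp}
\begin{enumerate}
\item The network cost has the form
\[
\Phi_t(a)=\inf_{y\in\R^m}\phi_t(a,y),\qquad \phi_t(a,y)=\sum_{z\in\Z}\phi^z_t(a^z,y).
\]
Each $\phi^z_t$ is convex and lower semicontinuous in $(a^z,y)$, takes values in $[0,+\infty]$, and is piecewise constant in $t$, with finitely many pieces. Each $\Phi_t$ is lower semicontinuous and not identically $+\infty$.
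\item The function $f$ is convex and $C^2$, with bounded Hessian.
\item The function $g$ is $C^2$, and $0\le D^2g\le C_GI$ for some $C_G>0$.
\item The law of each $\xi^i$ satisfies the Poincar\'e inequality with constant $c_p\geq 0$.
\end{enumerate}
\end{assumption}

\begin{rmk}\label{rmk:dc}
In the DC power flow model, $d=1$ and $\Phi$ is the indicator function of the set of injections $a^i\in[\underline a_i,\overline a_i]$ for which there are phase angles $\theta_i$ with
\[
a^i=\sum_jB_{ij}(\theta_i-\theta_j),\qquad |B_{ij}(\theta_i-\theta_j)|\le c_{ij}.
\]
If this set is nonempty, item (1) holds with $y$ the vector of angles at the endpoints of the lines joining different zones. Thus $m$ is at most twice the number of these lines.
\end{rmk}

We use the constants
\[
\Theta=\frac12\int_0^T(c_p+t)\,dt=\frac{c_pT}2+\frac{T^2}4,\qquad L=1+\frac12\sqrt{C_GT},
\]
and we measure the smooth coupling between zones by
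\[
\delta_f^2=d\sum_{z(i)\ne z(j)}\|D_{ij}f\|_\infty^2,\qquad \delta_g^2=d\sum_{z(i)\ne z(j)}\|D_{ij}g\|_\infty^2 .
\]

\begin{thm}[Area law]\label{thm:area}
Under Assumption \ref{hyp},
\[
0\le \V^N_\Z-\V^N\le\frac{\Theta}{N}\Big(C_G^2\,m+(C_G\delta_f+L\delta_g)^2\Big).
\]
\end{thm}

\begin{cor}\label{cor:pair}
Suppose that items (3) and (4) of Assumption \ref{hyp} hold, with $\|D_{ij}g\|_\infty\le K_G/N$ for $i\neq j$. Let $\Phi+f$ be the right-hand side of \eqref{eq:devey}, where $f_0$ is convex and $C^2$ with bounded Hessian, and each $h_{ij}:\R^d\to[0,+\infty]$ is convex and lower semicontinuous with $h_{ij}(0)=0$. Put $\|D^2h_{ij}\|_\infty=+\infty$ if $h_{ij}$ is not a finite $C^2$ function. Then, for every partition $\Z$,
\[
\V^N_\Z-\V^N\le\frac MN\Big(K_G^2+\|D^2f_0\|_\infty^2+\sum_{z(i)\ne z(j)}\min\Big\{1,\frac{\|D^2h_{ij}\|^2_\infty}{N^2}\Big\}\Big),
\]
where $M$ depends only on $d,T,C_G,c_p$.
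\end{cor}

\begin{thm}\label{thm:sharp}
\begin{enumerate}
\item Fix $m,T,C_G,c_p$. The supremum of $N(\V^N_\Z-\V^N)$ over all $N$ and all models satisfying Assumption \ref{hyp} with $d=1$ and $\delta_f=\delta_g=0$ equals $\Theta C_G^2m$.
\item Let the $\xi^i$ have a common law $\nu$ with finite second moment, and let $c\geq0$. Suppose that
\[
N(\V^N_\Z-\V^N)\le \frac{cT}2+\frac{T^2}4
\]
for all $N$, all $T$ and all models satisfying items (1)--(3) of Assumption \ref{hyp} with $m=C_G=1$ and $\delta_f=\delta_g=0$. Then $\nu$ satisfies the Poincar\'e inequality with constant $c$.
\end{enumerate}
\end{thm}

We finally compare zones with other ways of sharing information. An \emph{information structure} is a family $\I=(I_1,\dots,I_N)$ of sets of agents. Let $\V^N_\I$ be the infimum of $J$ over the $\alpha\in\A$ such that each $\alpha^i$ depends only on $t$ and $(x^j)_{j\in I_i}$. We say that $\I$ has \emph{fan-out at most $k$} if each agent belongs to at most $k$ of the sets $I_i$. These sets may overlap and need not follow the network.

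\begin{defn}
Let $G=(V,E)$ be a graph on $V=\{1,\dots,N\}$. A \emph{polyhedral model on $G$} has $d=1$, $f=0$ and $g(x)=\sum_ig_i(x^i)$, and satisfies items (3) and (4) of Assumption \ref{hyp}. Its network cost $\Phi$ is the indicator function of a nonempty set
\[
\big\{a\in\R^N:\ \exists\, y\in(\R^2)^E\text{ such that }(a^i,(y_e)_{e\ni i})\in K_i\text{ for all }i\big\},
\]
where the $K_i$ are closed convex polyhedra.
\end{defn}
The model of Remark \ref{rmk:dc} is of this type, with $y_{ij}=(\theta_i,\theta_j)$. For fixed $T,C_G,c_p$ and an integer $k\ge1$, define
\[
\mathcal L_k(G)=\sup_{\text{polyhedral models on }G}\ \ \min_{\I\text{ of fan-out at most }k}\big(\V^N_\I-\V^N\big)
\]
and
\[
\tau_k(G)=\min_{\mathcal P}\Big(\#\{\text{edges joining different parts of }\mathcal P\}+\sum_{S\in\mathcal P}(|S|-k)_+\Big),
\]
where $\mathcal P$ runs over the partitions of $V$.

\begin{thm}\label{thm:minimax}
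For every graph $G$ and every $k\ge1$,
\[
\frac{\Theta C_G^2}{6(1+C_GT)}\,\frac{\tau_k(G)}N\le\mathcal L_k(G)\le2\Theta C_G^2\,\frac{\tau_k(G)}N .
\]
\end{thm}

\begin{rmk}
For bounded degrees, $\tau_k(G)/N$ is $O(1/k)$ on trees and $O(1/\sqrt k)$ on planar graphs \cite{LT80}. Let $k\le N/4$. A part $S$ with $|S|>2k$ contributes at least $|S|/2$ to $\tau_k$, and the edge-isoperimetric inequality applies to the other parts. Hence these two orders are attained on trees and on square grids respectively, while $\tau_k(G)/N$ is bounded below on expanders. The lower bound of Theorem \ref{thm:minimax} uses generic linear constraints at the vertices. We do not claim it for the smaller class of DC power flow models.
\end{rmk}

\section{Preliminary Results}
In this section the state space is $\R^n$, the noise $W$ is an $n$-dimensional Brownian motion, and $(\F_t)$ is the augmented filtration of $(\xi,W)$. We write $\HH$ for the space of square-integrable progressively measurable processes. We assume that $0\le D^2g\le C_GI$ and that the law of $\xi$ satisfies the Poincar\'e inequality with constant $c_p$. Since this inequality tensorizes, the results apply to the whole system and to each zone.

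\begin{defn}\label{def:lag}
A \emph{Lagrangian} is a function $\ell_t(a)=\frac12|a|^2+\ell^0_t(a)+\ell^1_t(a)$ with the following properties. The function $\ell^0_t:\R^n\to[0,+\infty]$ is proper, convex, lower semicontinuous and piecewise constant in $t$. The function $\ell^1_t$ is convex in $a$ and Borel in $t$, its gradient is Lipschitz uniformly in $t$, and $\int_0^T(|\ell^1_t(0)|+|D\ell^1_t(0)|^2)dt<\infty$.
\end{defn}
Let $H_t(p)=\sup_a\{-p\cdot a-\ell_t(a)\}$, and let $b_t(p)$ be the unique maximizer. Strong convexity gives
\begin{gather}
p\cdot a+\ell_t(a)+H_t(p)\ge\tfrac12|a-b_t(p)|^2,\label{eq:sc}\\
(b_t(p)-b_t(p'))\cdot(p-p')\le-|b_t(p)-b_t(p')|^2.\label{eq:mono}
\end{gather}
In particular $b_t$ is $1$-Lipschitz. It is Borel in $(t,p)$, as the limit of the proximal gradient iteration. Comparison with a piecewise constant point of the domain of $\ell^0_t$ shows that $b_\cdot(0)\in L^2(0,T)$, and that $\ell_t(b_t(P_t))$ is integrable for every $P\in\HH$.

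For $s\in[0,T]$ and $\eta\in L^2(\F_s)$, consider the problem
\begin{equation}\label{eq:open}
\inf_{\alpha\in\HH}\E\Big[\int_s^T\ell_t(\alpha_t)dt+g(X_T)\Big],\qquad X_t=\eta+\int_s^t\alpha_rdr+W_t-W_s .
\end{equation}
The next two lemmas are the usual monotonicity argument for the convex maximum principle, see \cite{CD18}. We give the proofs because $\ell$ is not smooth and the constants matter.

\begin{lem}\label{lem:stab}
Problem \eqref{eq:open} has a unique minimizer, characterized by
\begin{equation}\label{eq:pmp}
\alpha_t=b_t(P_t)\quad\text{a.e.},\qquad P_t=\E[Dg(X_T)\,|\,\F_t].
\end{equation}
The solutions starting from $\eta$ and $\eta'$ satisfy, for $t\in[s,T]$,
\begin{equation}\label{eq:stab}
\|P_t-P'_t\|_2\le C_G\|\eta-\eta'\|_2,\qquad \|X_T-X'_T\|_2\le L\|\eta-\eta'\|_2 .
\end{equation}
\end{lem}
\begin{proof}
The functional is proper and strongly convex, and it is lower semicontinuous by Fatou's lemma. So it has a unique minimizer. Its terminal part is convex and differentiable on $\HH$, with gradient $P$. Hence $\alpha$ is optimal if and only if it minimizes $\beta\mapsto\E\int_s^T(\ell_t(\beta_t)+P_t\cdot\beta_t)dt$, which is \eqref{eq:pmp}.

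Denote by $\Delta$ the difference between the two solutions. Since $\Delta P$ is a martingale,
\[
\E[\Delta P_T\cdot\Delta X_T]=\E[\Delta P_T\cdot\Delta\eta]+\E\int_s^T\Delta P_t\cdot\Delta\alpha_t\,dt .
\]
The bounds on $D^2g$ imply $\Delta P_T\cdot\Delta X_T\ge|\Delta P_T|^2/C_G$. Together with \eqref{eq:mono}, this gives
\[
\frac1{C_G}\|\Delta P_T\|_2^2+\E\int_s^T|\Delta\alpha_t|^2dt\le\|\Delta P_T\|_2\|\Delta\eta\|_2 .
\]
Therefore $\|\Delta P_T\|_2\le C_G\|\Delta\eta\|_2$ and $\E\int_s^T|\Delta\alpha_t|^2dt\le\frac{C_G}4\|\Delta\eta\|_2^2$, and \eqref{eq:stab} follows.
\end{proof}

From now on $(X,\alpha,P)$ is the solution with $s=0$ and $\eta=\xi$.

\begin{lem}\label{lem:markov}
Let $\psi:\R^n\to\R$ be $1$-Lipschitz and let $s\le t$. Then $\E[\psi(P_t)|\F_s]$ is a $C_G$-Lipschitz function of $X_s$, and $\E[\psi(X_T)|\F_s]$ is an $L$-Lipschitz function of $X_s$. Moreover $\alpha_t=\alpha(t,X_t)$ for a Borel feedback which is $C_G$-Lipschitz in $x$, with $\alpha(\cdot,0)\in L^2(0,T)$.
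\end{lem}
\begin{proof}
For a deterministic $x$, solve \eqref{eq:open} with $\eta=x$ in the filtration of $(W_t-W_s)_{t\ge s}$. The solution $(X^{s,x},P^{s,x})$ is independent of $\F_s$, and it also satisfies \eqref{eq:pmp} in $(\F_t)$. By \eqref{eq:stab}, the function $v(x)=\E\psi(P^{s,x}_t)$ is $C_G$-Lipschitz.

If $\eta$ takes finitely many values, pasting these solutions gives the solution started from $\eta$. Hence $\E[\psi(P^{s,\eta}_t)|\F_s]=v(\eta)$, and this identity extends to all $\eta\in L^2(\F_s)$ by \eqref{eq:stab}. By \eqref{eq:pmp}, the restriction of $(X,P)$ to $[s,T]$ is the solution started from $X_s$. This proves the first claim, and the second is proved in the same way.

Taking $t=s$ gives $P_s=u(s,X_s)$, where $u(s,x)=\E Dg(X^{s,x}_T)$ is $C_G$-Lipschitz in $x$ by \eqref{eq:stab}. For $s<s'$ we have $u(s,x)=\E u(s',X^{s,x}_{s'})$. By coercivity, the optimal controls started from $(s,x)$ are bounded in $\HH$ uniformly in $s$. Thus
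\[
|u(s,x)-u(s',x)|\le C_G\E|X^{s,x}_{s'}-x|\le C(x)\sqrt{s'-s}.
\]
So $u$ is continuous, and $\alpha(t,x)=b_t(u(t,x))$ has the stated properties.
\end{proof}

In particular, $N\V^N$ is the value of \eqref{eq:open} for $s=0$, $\eta=\xi$ and $\ell_t=\frac12|\cdot|^2+\Phi_t+f$.

For a square-integrable random vector $Y$, let
\[
\sigma^2(Y)=\sup\{\Var\psi(Y):\ \psi\text{ real-valued and $1$-Lipschitz}\}
\]
be its spread constant, in the terminology of \cite{ABS98}.

\begin{lem}\label{lem:var}
For $0\le s\le t\le T$ and every $1$-Lipschitz $\psi$,
\begin{gather*}
\sigma^2(P_t)\le C_G^2(c_p+t),\qquad \E|P_t-P_s|^2\le nC_G^2(t-s),\\
\Var\big(\E[\psi(X_T)|\F_t]\big)\le L^2(c_p+t).
\end{gather*}
\end{lem}
\begin{proof}
Let $M_r=v_r(X_r)$, $r\le t$, be a martingale in which every $v_r$ is $\Lambda$-Lipschitz. The Poincar\'e inequality gives $\Var M_0\le\Lambda^2c_p$. For $r<r'$, the norm $\|M_{r'}-M_r\|_2$ is the distance from $M_{r'}$ to $L^2(\F_r)$. Compare $M_{r'}$ with $v_{r'}(X_r+W_{r'}-W_r)$, and apply the Gaussian Poincar\'e inequality conditionally on $\F_r$. We get
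\[
\|M_{r'}-M_r\|_2\le\Lambda\sqrt{r'-r}+\Lambda\Big\|\int_r^{r'}\alpha_u\,du\Big\|_2 .
\]
Martingale increments are orthogonal. For a subdivision of $[s,t]$ of mesh $h$, Minkowski's inequality therefore gives
\[
\|M_t-M_s\|_2\le\Lambda\sqrt{t-s}+\Lambda\sqrt h\,\|\alpha\|_{\HH}.
\]
Letting $h\to0$, we find $\E|M_t-M_s|^2\le\Lambda^2(t-s)$, and so $\Var M_t\le\Lambda^2(c_p+t)$. We apply this to the martingales of Lemma \ref{lem:markov}, taking the coordinate functions as $\psi$ for the second estimate.
\end{proof}

\section{Proof of the area law}
We first compare the Hamiltonians with free and with frozen interface variables. We then construct a deterministic schedule for these variables. Once the schedule is fixed, only the smooth couplings remain.

\subsection{Comparison of the Hamiltonians}
\begin{prop}\label{prop:static}
Let $\phi:\R^n\times\R^m\to(-\infty,+\infty]$ be proper, convex, lower semicontinuous and bounded below by an affine function of its first variable. Put
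\[
H(p,y)=\sup_{a}\Big\{-p\cdot a-\frac12|a|^2-\phi(a,y)\Big\},\qquad H(p)=\sup_{y}H(p,y).
\]
Then every square-integrable random vector $P$ satisfies
\[
\inf_{y\in\R^m}\E\big[H(P)-H(P,y)\big]\le\frac m2\,\sigma^2(P).
\]
\end{prop}
\begin{proof}
Replacing $\phi$ by $\phi+\eps|y|^2$ decreases $H(p,y)$. The corresponding $H_\eps(P)$ is integrable and increases to $H(P)$ as $\eps\downarrow0$. By monotone convergence, we may therefore assume that $\phi-\eps|y|^2$ satisfies the hypotheses for some $\eps>0$. In this case we show that some $y$ achieves the bound.

\emph{Step 1: the signed root.} Let $m=1$. The function
\[
F_p(a,y)=p\cdot a+\tfrac12|a|^2+\phi(a,y)
\]
is strongly convex. It has a unique minimizer $(\hat a(p),\hat y(p))$, which is continuous in $p$. Let $I$ be the interval of those $y$ for which $\phi(\cdot,y)$ is proper. For $y\in I$, let $\check a(p,y)$ minimize $F_p(\cdot,y)$, and put
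\[
R(p,y)=H(p)-H(p,y)=F_p(\check a(p,y),y)-F_p(\hat a(p),\hat y(p)).
\]
This function is nonnegative and vanishes exactly when $y=\hat y(p)$. The functions $H$ and $H(\cdot,y)$ are $C^1$, with gradients $-\hat a$ and $-\check a(\cdot,y)$. Since $F_p(a,y)-\frac12|a|^2$ is jointly convex and $(\hat a,\hat y)$ minimizes $F_p$,
\[
R(p,y)\ge\tfrac12|\check a(p,y)-\hat a(p)|^2=\tfrac12|D_pR(p,y)|^2 .
\]
So $\sqrt{2R(\cdot,y)+\eta}$ is $1$-Lipschitz for every $\eta>0$, and the same follows for $\eta=0$. Define
\[
S(p,y)=\operatorname{sgn}(y-\hat y(p))\sqrt{2R(p,y)} .
\]
We claim that $S(\cdot,y)$ is also $1$-Lipschitz. Only the case $\hat y(p)<y<\hat y(p')$ needs an argument. By continuity there is then a point $q$ of the segment $[p,p']$ with $\hat y(q)=y$. Since $R(q,y)=0$,
\[
|S(p,y)-S(p',y)|=\sqrt{2R(p,y)}+\sqrt{2R(p',y)}\le|p-q|+|q-p'|=|p-p'| .
\]

\emph{Step 2: centering.} Extended by $+\infty$ outside $I$, the function $R(p,\cdot)$ is convex and has compact sublevel sets. It is therefore continuous on $I$, and it tends to $+\infty$ at any endpoint, finite or not, that does not belong to $I$. Thus $S(p,\cdot)$ is continuous and nondecreasing on $I$. By monotone convergence, so is $s(y)=\E S(P,y)$.

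If the upper endpoint of $I$ belongs to $I$, then $s\ge0$ there. Otherwise $s$ tends to $+\infty$ there. The lower endpoint is symmetric. Hence $s(\bar y)=0$ for some $\bar y\in I$, and
\[
2\,\E R(P,\bar y)=\E\big[S(P,\bar y)^2\big]=\Var S(P,\bar y)\le\sigma^2(P).
\]

\emph{Step 3: induction on $m$.} The function $\tilde\phi(a,y_1)=\min_{y_2,\dots,y_m}\phi(a,y)$ is lower semicontinuous by coercivity in $y$, and $\tilde\phi-\eps y_1^2$ satisfies the hypotheses. Steps 1 and 2 give $\bar y_1$ such that
\[
\E\Big[H(P)-\sup_{y_2,\dots,y_m}H(P,\bar y_1,y_2,\dots,y_m)\Big]\le\frac12\sigma^2(P).
\]
We conclude by applying the induction hypothesis to the proper function $\phi(\cdot,\bar y_1,\cdot)$.
\end{proof}

\subsection{Construction of a schedule}
Let $n=Nd$. A \emph{schedule} is a deterministic piecewise constant function $\bar y:[0,T]\to\R^m$ such that every $\phi_t(\cdot,\bar y_t)$ is proper. For $\alpha\in\HH$, put
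\[
J_{\bar y}(\alpha)=\E\Big[\int_0^T\Big(\frac12|\alpha_t|^2+\phi_t(\alpha_t,\bar y_t)+f(\alpha_t)\Big)dt+g(X_T)\Big].
\]

\begin{prop}\label{prop:schedule}
We have $\ \inf_{\bar y}\min_{\HH}J_{\bar y}\le N\V^N+\Theta C_G^2m$.
\end{prop}
\begin{proof}
Take a subdivision $0=t_0<\dots<t_q=T$ of mesh $h$ such that $\phi_t$ is constant on the interior of each $I_k=[t_k,t_{k+1})$. We choose the values $y_k$ of the schedule one at a time, and optimize the control again after each choice. In this way Lemma \ref{lem:var} applies at every step.

Suppose that $y_0,\dots,y_{k-1}$ have been chosen. Let $\ell^{(k)}_t$ be the Lagrangian equal to $\frac12|\cdot|^2+\phi_t(\cdot,y_j)+f$ on $I_j$ for $j<k$, and to $\frac12|\cdot|^2+\Phi_t+f$ on $[t_k,T]$. Let $U_k$ be the corresponding value and $(X,\alpha,P)$ the optimal solution. Thus $U_0=N\V^N$.

Let $\theta$ be uniform on $I_k$ and independent of $(\xi,W)$. By Lemma \ref{lem:var},
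\[
\sigma(P_\theta)\le\sigma(P_{t_k})+\|P_\theta-P_{t_k}\|_2\le C_G\big(\sqrt{c_p+t_k}+\sqrt{nh}\big).
\]
Apply Proposition \ref{prop:static} to $P_\theta$ and to the function $\phi_t+f$ on $I_k$. With $R(p,y)=H(p)-H(p,y)$, we obtain $y_k$ such that
\begin{equation}\label{eq:step}
\E\int_{I_k}R(P_t,y_k)\,dt\le|I_k|\Big(\frac m2C_G^2\big(\sqrt{c_p+t_k}+\sqrt{nh}\big)^2+h\Big).
\end{equation}
In particular $\phi_t(\cdot,y_k)$ is proper, and $\ell^{(k+1)}$ is defined.

For $t\in I_k$, let $\alpha'_t$ minimize $a\mapsto P_t\cdot a+\ell^{(k+1)}_t(a)$. Outside $I_k$, let $\alpha'$ be the same process as $\alpha$. On $I_k$, by \eqref{eq:pmp},
\[
\ell^{(k+1)}_t(\alpha'_t)-\ell^{(k)}_t(\alpha_t)+P_t\cdot(\alpha'_t-\alpha_t)=R(P_t,y_k).
\]
Since $\ell^{(k)}\le\ell^{(k+1)}$, inequality \eqref{eq:sc} also gives $\frac12|\alpha'_t-\alpha_t|^2\le R(P_t,y_k)$. For the terminal cost, Taylor's formula and the Cauchy--Schwarz inequality give
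\[
\E\big[g(X'_T)-g(X_T)\big]\le\E\int_{I_k}\Big(P_t\cdot(\alpha'_t-\alpha_t)+\frac{C_Gh}2|\alpha'_t-\alpha_t|^2\Big)dt .
\]
Using $\alpha'$ as a competitor for $U_{k+1}$, we conclude that
\[
U_{k+1}\le U_k+(1+C_Gh)\,\E\int_{I_k}R(P_t,y_k)\,dt .
\]
Sum over $k$ and use \eqref{eq:step}. As $h\to0$ with $N$ fixed, the resulting bound on $U_q-U_0$ tends to $\frac m2C_G^2\int_0^T(c_p+t)dt=\Theta C_G^2m$. Since $U_q=\min_{\HH}J_{\bar y}$ for the schedule just constructed, the proof is complete.
\end{proof}

\subsection{Bound for the smooth couplings}
\begin{prop}\label{prop:smooth}
For every schedule $\bar y$ there is $\bar\alpha\in\A_\Z$ such that
\[
J_{\bar y}(\bar\alpha)\le\min_{\HH}J_{\bar y}+\Theta(C_G\delta_f+L\delta_g)^2 .
\]
\end{prop}
\begin{proof}
Let $(\F^z_t)$ be the augmented filtration of the noise $(\xi^z,W^z)$ of zone $z$. Let $\bar\alpha$ minimize $J_{\bar y}$ over the closed subspace of $\HH$ on which each $\alpha^z$ is $(\F^z_t)$-progressive, and let $\bar X$ be its state. The minimum is finite, since some deterministic control has finite cost. After a change on a null set of times, $\bar\alpha_t$ is square-integrable for every $t$.

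Write $-z$ for the agents outside $z$. By independence, $\bar\alpha^z$ solves \eqref{eq:open} in the filtration $(\F^z_t)$, with Lagrangian and terminal cost
\[
\tfrac12|a^z|^2+\phi^z_t(a^z,\bar y_t)+\E f(a^z,\bar\alpha^{-z}_t),\qquad \E g(x^z,\bar X^{-z}_T).
\]
These satisfy the assumptions of Section 3. By Lemma \ref{lem:markov}, $\bar\alpha$ is given by a feedback in $\A_\Z$. Put
\[
Q_t=Df(\bar\alpha_t)+\E[Dg(\bar X_T)|\F_t],\qquad \bar Q^z_t=\E[Q^z_t|\F^z_t].
\]
Condition \eqref{eq:pmp} says that $-\bar\alpha^z_t-\bar Q^z_t$ is a subgradient of $\phi^z_t(\cdot,\bar y_t)$ at $\bar\alpha^z_t$. By convexity of $f$ and $g$, every $\alpha\in\HH$ therefore satisfies
\begin{equation}\label{eq:Q}
\begin{aligned}
J_{\bar y}(\alpha)-J_{\bar y}(\bar\alpha)&\ge\E\int_0^T\Big(\frac12|\alpha_t-\bar\alpha_t|^2+(Q_t-\bar Q_t)\cdot(\alpha_t-\bar\alpha_t)\Big)dt\\
&\ge-\frac12\int_0^T\|Q_t-\bar Q_t\|_2^2\,dt .
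\end{aligned}
\end{equation}

Fix $i\in z$, and let $Y$ be one of the $d$ coordinates of $D_ig(\bar X_T)$. Write $\Var_w$ for the variance with respect to the noise of zone $w$, the other noises being fixed. Write $\E^w_t$ for integration over the increments of $W^w$ after time $t$. The Efron--Stein inequality, applied conditionally on the noise of $z$, and then Jensen's inequality give
\[
\big\|\E[Y|\F_t]-\E[Y|\F^z_t]\big\|_2^2\le\sum_{w\ne z}\E\Var_w\big(\E[Y|\F_t]\big)\le\sum_{w\ne z}\E\Var_w(\E^w_tY).
\]
When the other noises are fixed, $Y$ is a function of $\bar X^w_T$ whose squared Lipschitz constant is at most $\sum_{j\in w}\|D_{ij}g\|_\infty^2$. By Lemma \ref{lem:var}, the last sum is at most $L^2(c_p+t)\sum_{j\notin z}\|D_{ij}g\|^2_\infty$.

For a.e.\ $t$, the control $\bar\alpha^w_t$ is a $1$-Lipschitz function of the adjoint variable of zone $w$. The same argument thus applies to the coordinates of $D_if(\bar\alpha_t)$, with $C_G$ in place of $L$. Summing over coordinates and agents, we obtain
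\[
\|Q_t-\bar Q_t\|_2\le\sqrt{c_p+t}\,(C_G\delta_f+L\delta_g).
\]
Inserting this into \eqref{eq:Q} gives the result.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:area} and Corollary \ref{cor:pair}}
\begin{proof}[Proof of Theorem \ref{thm:area}]
The lower bound holds because $\A_\Z\subset\A$. Since $\Phi_t\le\phi_t(\cdot,\bar y_t)$, the control of Proposition \ref{prop:smooth} satisfies $N\V^N_\Z\le NJ(\bar\alpha)\le J_{\bar y}(\bar\alpha)$. Take the infimum over schedules and apply Proposition \ref{prop:schedule}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pair}]
Let $\Sigma$ be the sum of minima in the statement. Call a pair $(i,j)$ with $z(i)\ne z(j)$ stiff if $\|D^2h_{ij}\|_\infty>N$. For each stiff pair, introduce a variable $y_{ij}\in\R^d$. Include the constraint $y_{ij}=a^j$ in $\phi^{z(j)}$ and the cost $h_{ij}(a^i-y_{ij})/N$ in $\phi^{z(i)}$. Include the interactions inside a zone $z$ in $\phi^z$, and let $f$ consist of the remaining terms. Assumption \ref{hyp} then holds with
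\[
m\le d\Sigma,\qquad\delta_f^2\le3d\big(\|D^2f_0\|_\infty^2+2\Sigma\big),\qquad\delta_g^2\le dK_G^2 ,
\]
and Theorem \ref{thm:area} applies.
\end{proof}

\section{Proofs of optimality}
Two of our examples use the data
\begin{equation}\label{eq:lq}
d=1,\qquad f=0,\qquad g(x)=\frac{C_G}2|x|^2,\qquad \xi^i\sim\mathcal N(0,c_p),
\end{equation}
with $\Phi_t$ the indicator function of a linear subspace. The best deterministic control is then $\alpha=0$.

\subsection{Proof of Theorem \ref{thm:sharp}}
\begin{proof}[Proof of item (1)]
The upper bound is Theorem \ref{thm:area}. For the lower bound, use \eqref{eq:lq} with two zones of $mq$ agents each, matched in pairs $(i,i')$. Divide $[0,T]$ into $q$ intervals of length $h=T/q$, and assign $m$ of the pairs to each interval. During an interval, the $r$-th pair assigned to it must satisfy $a^i=y_r=a^{i'}$, and the controls of all pairs not assigned to it must vanish. A zonal control of finite cost is deterministic, since $\alpha^i_t$ and $\alpha^{i'}_t$ are independent and equal. Hence $\V^N_\Z=J(0)$.

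For a pair assigned to $[t,t+h)$, put $\zeta=(X^i_t+X^{i'}_t)/\sqrt2$, which has variance $c_p+t$. On this interval use the open-loop control
\[
\alpha^i=\alpha^{i'}=-\frac{C_G\zeta}{\sqrt2\,(1+C_Gh)} .
\]
Compared with the zero control, it lowers $NJ$ by $\frac{hC_G^2(c_p+t)}{2(1+C_Gh)}$. The sum of these gains over all pairs tends to $\Theta C_G^2m$ as $q\to\infty$.
\end{proof}

\begin{proof}[Proof of item (2)]
Let $\chi\in C^\infty_c(\R^d)$ and $\kappa\in(0,1)$. Put
\[
\psi=\chi-\int\chi\,d\nu,\qquad w=\frac{|D\psi|^2}{1-\kappa}+\kappa,\qquad H(p,y)=\frac\kappa2|p|^2+y\psi(p)-\frac{y^2}2w(p).
\]
For small $|y|$, the function $H(\cdot,y)$ is strongly convex. Let $\ell(a,y)=\sup_p\{-p\cdot a-H(p,y)\}$. The Hessian of $\ell(a,y)-\frac12|a|^2$ in the direction $(v,r)\in\R^d\times\R$ is
\[
(v+rH_{py})^{\top}H_{pp}^{-1}(v+rH_{py})-r^2H_{yy}-|v|^2,
\]
evaluated at the maximizing $p$. At $y=0$ it equals
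\[
\frac{1-\kappa}{\kappa}\Big|v+\frac{rD\psi(p)}{1-\kappa}\Big|^2+\kappa r^2,
\]
which is positive definite uniformly in $p$. Hence, for some $y_0>0$, the function $\ell(a,y)-\frac12|a|^2$ is convex on $\R^d\times[-y_0,y_0]$. It is also bounded below there.

Consider $N=n+1$ agents, labeled $0,\dots,n$, in singleton zones. For $i\ge1$, let $\phi^i(a,y)=\ell(a,y)-\frac12|a|^2$ if $|y|\le y_0$, and $+\infty$ otherwise. We omit the additive constant that makes it nonnegative, since it does not affect the loss. Let $\phi^0$ be the indicator function of $\{a^0=ye_1\}$, where $e_1$ is a unit vector, and let $g(x)=\frac12\sum_{i\ge1}|x^i|^2$.

A control of finite cost has $\alpha^0_t=y_te_1$ with $|y_t|\le y_0$. With $p^i_t=\xi^i+W^i_t$ and $G_0=\E g(\xi+W_T)$,
\[
NJ(\alpha)=G_0+\E\int_0^T\Big(\frac{y_t^2}2+\sum_{i\ge1}\big(\ell(\alpha^i_t,y_t)+p^i_t\cdot\alpha^i_t\big)\Big)dt+\frac12\sum_{i\ge1}\E\Big|\int_0^T\alpha^i_tdt\Big|^2 .
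\]
If $\alpha$ is zonal, $y_t$ is independent of the $p^i_t$, $i\geq1$. Since $\int\psi\,d\nu=0$ and $w>0$, as $T\to0$ we get
\[
N\V^N_\Z\ge G_0-n\int_0^T\max_{|y|\le y_0}\E H(p^1_t,y)\,dt=G_0-\frac{n\kappa T}2\E|\xi^1|^2+o(T).
\]
Under full information, use the control, constant in time, that minimizes the integrand at $t=0$. This gives
\[
N\V^N\le G_0-\frac{n\kappa T}2\E|\xi^1|^2-T\,\E\Gamma_n+O(T^2),
\]
where
\[
\Gamma_n=\max_{|y|\le y_0}\Big\{y\sum_{i=1}^n\psi(\xi^i)-\frac{y^2}2\Big(1+\sum_{i=1}^nw(\xi^i)\Big)\Big\}\geq0 .
\]
Letting $T\to0$ in the hypothesis, we obtain $\E\Gamma_n\le c/2$ for every $n$.

By the law of large numbers and the central limit theorem, $\Gamma_n$ converges in law to $\zeta^2/(2\int w\,d\nu)$, with $\zeta\sim\mathcal N(0,\Var_\nu\chi)$. Fatou's lemma yields $\Var_\nu\chi\le c\int w\,d\nu$. Letting $\kappa\to0$ gives the Poincar\'e inequality for $\chi$. It extends to bounded Lipschitz $C^1$ functions by truncation and mollification.
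\end{proof}

\subsection{A linear code on the network}
For Theorem \ref{thm:minimax}, we construct linear constraints whose solution space has large dimension, while every nonzero solution involves more than $k$ agents. This is a real Tanner code \cite{Tan81} on $G$. Partitions of a graph are known to limit the dimension of local codes \cite{BPT10,BK22}, and here we need a converse.

For $S\subset V$, let $\partial S$ be the set of edges with exactly one endpoint in $S$, and put
\[
\rho(S)=|\partial S|+(|S|-k)_+ .
\]
For a function $u$ on $V$ we write $u(S)=\sum_{i\in S}u_i$. The proof of the next lemma uses correlated rounding as in \cite{KT02}, and grouping along a spanning tree as in \cite{CKS05}.

\begin{lem}\label{lem:comb}
There is $u:V\to\{0,1,2,\dots\}$ such that $u(S)\le\rho(S)$ for all $S\subset V$ and $u(V)\ge\tau_k(G)/6$.
\end{lem}
\begin{proof}
\emph{Step 1: a fractional solution.} Let $\gamma:V\to[0,\infty)$ maximize $\gamma(V)$ subject to $\gamma(S)\le\rho(S)$ for all $S$. By linear programming duality, there are $x_S\ge0$ with
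\[
\sum_{S\ni i}x_S\ge1\quad\text{for all }i,\qquad\sum_Sx_S\rho(S)=\gamma(V).
\]
Give each $S$ an independent exponential clock of rate $x_S$. Assign each vertex to the set whose clock rings first among the sets containing it. This defines a random partition into parts $Z_S\subset S$.

An edge $e$ is cut only if, among the sets that meet $e$, the first one to ring contains exactly one endpoint. This has probability at most $\sum_{S:\,e\in\partial S}x_S$. Next fix $B_S\subset S$ with $|B_S|=(|S|-k)_+$. Then $(|Z_S|-k)_+\le|Z_S\cap B_S|$, and each vertex belongs to $Z_S$ with probability at most $x_S$. Taking expectations gives $\tau_k(G)\le\sum_Sx_S\rho(S)=\gamma(V)$.

\emph{Step 2: rounding.} We have $\rho(S)\ge\sum_C\rho(S\cap C)$, where $C$ runs over the connected components. It therefore suffices to construct $u$ on each $C$, with $u(C)\ge\gamma(C)/6$. If $\gamma(C)=0$, take $u=0$. If $0<\gamma(C)<2$, then $\rho(S)\ge1$ for every nonempty $S\subset C$, and we place a unit mass at any vertex.

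If $\gamma(C)\ge2$, root a spanning tree of $C$, and repeat the following while the remaining mass is at least $2$. Choose a deepest vertex $i$ whose subtree has mass at least $2$. If $i$ itself has mass at least $2$, remove mass $2$ from it and record the one-vertex tree $\{i\}$. Otherwise, join to $i$ the subtrees of its children, one at a time, until the mass reaches $2$. Record the resulting tree, and remove its mass, its edges and its vertices other than $i$.

We obtain edge-disjoint trees $T_1,\dots,T_q$ carrying measures $\gamma_l$, with $\sum_l\gamma_l\le\gamma$ and $2\le\gamma_l(T_l)<4$. Moreover $\gamma(C)<4q+2\le6q$. Let $i_l$ be a centroid of $T_l$, so that each component of $T_l\setminus\{i_l\}$ carries at most half of $\gamma_l$. Put $u=\sum_l\mathbf 1_{\{i_l\}}$, so that $u(C)=q$.

If $i_l\in S$, every vertex of $T_l\setminus S$ is separated from $i_l$ in $T_l$ by an edge of $\partial S$. At most half of $\gamma_l$ lies beyond any one edge. Hence, for every $S\subset C$,
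\[
\mathbf 1_{\{i_l\in S\}}\le\frac{\gamma_l(S)}{\gamma_l(T_l)}+\frac12\,\#\{\text{edges of }T_l\text{ in }\partial S\}.
\]
Summing over $l$ gives $u(S)\le\frac12\gamma(S)+\frac12|\partial S|\le\rho(S)$.
\end{proof}

\begin{lem}\label{lem:code}
There are linear subspaces $K_i$ such that the space
\[
\mathcal C=\big\{a:\ \exists\,y\in(\R^2)^E\text{ such that }(a^i,(y_e)_{e\ni i})\in K_i\text{ for all }i\big\}
\]
has dimension at least $\tau_k(G)/6$, and every nonzero $a\in\mathcal C$ has more than $k$ nonzero coordinates.
\end{lem}
\begin{proof}
Take $u$ from Lemma \ref{lem:comb}. Introduce unknowns $y_e\in\R^2$ and $s_i\in\R^{u_i}$, and put $w_i=(s_i,(y_e)_{e\ni i})$. For each $i$, take a matrix $M_i$ with $\deg(i)$ rows and a row vector $c_i$. We choose all their entries algebraically independent over $\mathbb Q$. Define
\[
K_i=\{(a^i,(y_e)_{e\ni i}):\ \exists\,s_i\text{ such that }M_iw_i=0,\ a^i=c_iw_i\}.
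\]
We claim that, for every $A\subset V$ with $|A|\le k$, the system
\begin{equation}\label{eq:system}
M_iw_i=0\quad(i\in V),\qquad c_iw_i=0\quad(i\notin A)
\end{equation}
has only the zero solution.

Let $U$ be a set of scalar unknowns, and let $S$ be the set of vertices $i$ such that $w_i$ contains an element of $U$. If $e(S)$ is the number of edges inside $S$, then $|U|\le2e(S)+u(S)$. The number of equations that involve an element of $U$ is
\[
\sum_{i\in S}\deg(i)+|S\setminus A|\ge2e(S)+\rho(S)\ge|U| .
\]
By Hall's theorem, the unknowns can be matched to distinct equations in which they appear. The corresponding maximal minor is a nonzero polynomial in the entries, with integer coefficients, so it does not vanish. This proves the claim.

The equations $M_iw_i=0$ are $2|E|$ equations in $2|E|+u(V)$ unknowns. By the claim with $A=\emptyset$, their solution space maps injectively onto $\mathcal C$. Hence $\dim\mathcal C\ge u(V)$. If $a\in\mathcal C$ has at most $k$ nonzero coordinates, the claim with $A$ the support of $a$ gives $a=0$.
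\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}
\begin{proof}
\emph{Upper bound.} Take a polyhedral model and a partition $\mathcal P$ attaining $\tau_k(G)$. In each part $S$, turn $(|S|-k)_+$ agents into singleton zones, and let the others form one zone. The interface variables are the $y_e$ for the edges cut by $\mathcal P$, and one scalar $y_i$ for each agent so removed. The singleton zone $\{i\}$ imposes $a^i=y_i$. The remaining zone of $S$ imposes all the constraints $K_j$, $j\in S$, with $y_i$ in place of $a^i$ for the removed agents, and with the variables of the edges inside $S$ eliminated.

Projections of polyhedra are closed, so Assumption \ref{hyp} holds, with $m\le2\tau_k(G)$ and $\delta_f=\delta_g=0$. All zones have at most $k$ agents, so the structure $I_i=z(i)$ has fan-out at most $k$. Theorem \ref{thm:area} gives the upper bound.

\emph{Lower bound.} Use the data \eqref{eq:lq} and the space $\mathcal C$ of Lemma \ref{lem:code}. Let $\I$ have fan-out at most $k$, and let $\alpha$ be a control of finite cost that respects $\I$. For $t>0$ the law of $X_t$ is equivalent to Lebesgue measure. Hence $\alpha(t,x)\in\mathcal C$ for a.e.\ $(t,x)$.

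Suppose that $\alpha(t,x)$ and $\alpha(t,x')$ belong to $\mathcal C$, and that $x$ and $x'$ differ in one coordinate. Then $\alpha(t,x)-\alpha(t,x')$ has at most $k$ nonzero coordinates, so it vanishes. Changing one coordinate at a time and using Fubini's theorem, we see that $\alpha(t,\cdot)$ is a.e.\ constant for a.e.\ $t$. Thus $\alpha$ is deterministic, and $\V^N_\I=J(0)$.

Under full information, use $\alpha(t,x)=-\pi_t\Pi x$, where $\Pi$ is the orthogonal projection onto $\mathcal C$ and $\pi_t=C_G/(1+C_G(T-t))$. In each direction of an orthonormal basis of $\mathcal C$, this is the scalar linear-quadratic regulator, whose cost is $\frac12\pi_0c_p+\frac12\int_0^T\pi_tdt$. The zero control costs $\frac12C_G(c_p+T)$ in each direction. Since $C_G-\pi_t\ge C_G^2(T-t)/(1+C_GT)$,
\[
N(\V^N_\I-\V^N)\ge\frac{\dim\mathcal C}2\Big((C_G-\pi_0)c_p+\int_0^T(C_G-\pi_t)dt\Big)\ge\frac{\tau_k(G)}6\,\frac{\Theta C_G^2}{1+C_GT}. \qedhere
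\]
\end{proof}

\end{document}
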